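# A Dependency-Graph Dichotomy for Uniform Equivalence and Hyperequivalence of Function-Free Answer-Set Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform equivalence is decidable for Datalog, but undecidable for non-ground answer-set programs. We determine exactly where decidability ends in terms of predicate dependency graphs, for finite function-free disjunctive programs without negation in rule heads. The boundary is a polynomial-time property of graphs, called tameness. Uniform equivalence of tame programs is coNEXPTIME-complete and is characterized by a selection of models in the logic of Here-and-There (HT). This covers any two stratified programs without constraints, even if their stratifications are unrelated. For every graph that is not tame, uniform equivalence is $\Pi^0_1$-complete over finite domains and $\Pi^1_1$-complete over arbitrary domains. Agreement on total and maximal non-total HT-models then lies strictly between the two, which corrects a theorem of Fink (2011). We extend the decidability dichotomy to relativized hyperequivalence of possibly unsafe programs. The head and body alphabets are arbitrary, provided that predicates in disjunctive heads belong to the head alphabet.

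**Keywords:** answer-set programming, uniform equivalence, relativized hyperequivalence, stratified Datalog, decidability.

## 1 Introduction

An answer-set program is usually a finite set of rules with variables, which is combined at run time with data or with other rules. Simplifying such a program requires a notion of equivalence that is stable under these additions. Strong equivalence admits arbitrary additions (Lifschitz et al. 2001), while uniform equivalence admits facts (Sagiv 1988; Eiter and Fink 2003). Both are instances of relativized hyperequivalence, where one alphabet restricts the heads of added rules and another restricts their bodies (Woltran 2008).

Fink (2011) characterized these notions for first-order theories by countermodels in the logic of Here-and-There (HT). For finite non-ground programs, he further stated that total and maximal non-total HT-models suffice for uniform equivalence, even over infinite domains. He closed by asking for a logic suited to uniform equivalence. His characterizations quantify over all domains and all interpretations on them, so they do not tell us when equivalence can be decided or proved.

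Several cases of this question are known. Uniform equivalence is decidable for Datalog (Sagiv 1988), unlike query equivalence (Shmueli 1993), and Levy and Sagiv (1993) extended the test to a setting with stratified negation. Eiter et al. (2005) showed that, for non-ground disjunctive programs, strong equivalence is coNEXPTIME-complete and uniform equivalence is undecidable. The closest work to ours is that of Eiter et al. (2007a) on stratified and acyclic programs. It proves that one negative constraint on top of a Horn program already makes uniform equivalence undecidable. Relativized notions for non-ground programs were studied by Oetsch and Tompits (2008).

We give a classification of the program classes that are defined by dependency graphs. Throughout, programs are finite and function-free and have no negation in rule heads. The contributions are as follows:

- We introduce *tame* programs and show that their uniform equivalence is coNEXPTIME-complete. Tameness is required of each program separately. It holds for positive programs, for programs without positive recursion, and for stratified programs without constraints.
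- We prove that no further dependency graph can be admitted. For each graph that is not tame, uniform equivalence of safe programs with that graph is $\Pi^0_1$-complete over finite domains and $\Pi^1_1$-complete over arbitrary domains. Hence it has no sound and complete effective proof system.
- We show that the characterization by maximal HT-models (Fink 2011, Theorem 10) is false in general. It holds for all programs with a given graph exactly if that graph is tame.
- We extend the decidability dichotomy to relativized hyperequivalence of possibly unsafe programs. Here we assume that predicates in disjunctive heads belong to the head alphabet. This is no restriction for normal programs, nor for uniform or strong equivalence.

We claim no novelty for positive programs, acyclic programs, or pairs of programs with a common stratification. We are not aware of an earlier decision procedure for recursive programs with unrelated stratifications, nor of an earlier classification.

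Section 2 provides the background. Section 3 treats uniform equivalence of tame programs, and Section 4 generalizes the treatment to hyperequivalence. Section 5 proves the matching undecidability results and states the dichotomy. Section 6 concludes.

## 2 Preliminaries

### 2.1 Non-ground Logic Programs

We use a function-free signature without equality and with finitely many predicates. A *rule* has the form

$$a_1\vee\dots\vee a_k\leftarrow b_1,\dots,b_l,\neg b_{l+1},\dots,\neg b_m\qquad(k\ge0,\ m\ge l\ge 0).$$

It is *normal* if $k\le1$ and a *constraint* if $k=0$. It is *safe* if all its variables occur in $b_1,\dots,b_l$. A *program* is a finite set of rules, not necessarily safe.

A *domain* is a nonempty set $D$ of constants that includes those of the programs under comparison. Distinct constants denote distinct objects. Over $D$, we identify a program with its grounding, and an interpretation is a set of ground atoms. We write $X|_C$ for the set of atoms in $X$ whose predicates are in $C$.

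The *reduct* $P^Y$ is obtained by deleting the rules with a negated atom in $Y$ and then deleting all negative literals. A pair $(X,Y)$ with $X\subseteq Y$ is an *HT-model* of $P$ if $Y\models P$ and $X\models P^Y$. It is *total* if $X=Y$. A model $Y$ is an *answer set* if there is no non-total HT-model $(X,Y)$. This is the open answer-set semantics, which for safe programs agrees with the ordinary one.

For a domain $E\subseteq D$, let $X{\restriction}E$ consist of the atoms of $X$ over $E$. We use two elementary properties.

- **(P1)** If $X\subseteq Y$ are models of $P$, then $(X,Y)$ is an HT-model of $P$, since $P^Y\subseteq P^X$.
- **(P2)** If $(X,Y)$ is an HT-model of $P$ over $D$, then $(X{\restriction}E,Y{\restriction}E)$ is one over $E$.

### 2.2 Notions of Equivalence

Let $L^+$ and $L^-$ be sets of predicates, and abbreviate $X|_{L^+}$ and $X|_{L^-}$ by $X_+$ and $X_-$. Predicates outside $L^+$, and their atoms, are called *local*. A *context* over $D$ is a possibly infinite set of ground rules with head predicates in $L^+$ and body predicates in $L^-$.

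**Definition 1.** Programs $P$ and $Q$ are *hyperequivalent over $D$* if $P\cup\Gamma$ and $Q\cup\Gamma$ have the same answer sets for every context $\Gamma$ over $D$. We write $P\equiv Q$ if this holds over all domains, and $P\equiv^{\rm fin}Q$ if it holds over all finite domains.

If $L^+$ contains all predicates and $L^-=\emptyset$, we speak of *uniform equivalence* and write $\equiv_u$ and $\equiv_u^{\rm fin}$. We write $P\equiv_mQ$ if, over every domain, $P$ and $Q$ have the same total and the same maximal non-total HT-models. Maximality of $(X,Y)$ refers to $X$, with $Y$ fixed.

A model $Y$ of $P$ is *$L^+$-total* if no non-total HT-model $(X,Y)$ of $P$ has $X_+=Y_+$. The following criterion is due to Woltran (2008) and, for infinite theories, to Fink (2011). We include its short proof.

**Lemma 1.** *$P$ and $Q$ are hyperequivalent over $D$ iff they have the same $L^+$-total models and the following holds for each such model $Y$. For every non-total HT-model $(X,Y)$ of either program, the other program has a non-total HT-model $(X',Y)$ with $X_+\subseteq X'$ and $X'_-\subseteq X$.*

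*Proof.* For the if direction, note that $X\models\Gamma^Y$, $X_+\subseteq X'$ and $X'_-\subseteq X$ imply $X'\models\Gamma^Y$. Hence an answer set $Y$ of $P\cup\Gamma$ is $L^+$-total for $P$, and so is a model of $Q$. A non-total HT-model $(X,Y)$ of $Q\cup\Gamma$ would yield one of $P\cup\Gamma$. Thus $Y$ is an answer set of $Q\cup\Gamma$. The converse is symmetric.

For the only-if direction, $Y$ is $L^+$-total for $P$ iff it is an answer set of $P\cup Y_+$, so these models agree. Given such a $Y$ and a non-total HT-model $(X,Y)$ of $Q$, let

$$\Gamma=X_+\cup\{a\leftarrow b\mid a\in Y_+,\ b\in Y_-\setminus X\}.$$

Then $Y$ is not an answer set of $Q\cup\Gamma$, so some $X'\subsetneq Y$ satisfies $P^Y\cup\Gamma$. We have $X_+\subseteq X'$, and $X'_+\ne Y_+$ forces $X'_-\subseteq X$. ∎

The proof shows that sets of facts suffice for uniform equivalence. For safe programs, $\equiv_u^{\rm fin}$ is therefore equivalence under finite sets of facts, and $\equiv_u$ is equivalence under arbitrary sets of facts. The if direction also covers the factual theories of Fink (2011), whose HT-models are preserved when $X$ grows within $Y$.

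For a model $Y$ of $P$, call $U\subseteq Y$ *$P$-unfounded in $Y$* if $Y\setminus U\models P^Y$. By Lemma 1, uniform equivalence over $D$ means that the models agree and that each nonempty unfounded set of either program contains a nonempty unfounded set of the other (cf. Gebser et al. 2008). This implies that the minimal nonempty unfounded sets agree, and the converse holds if $D$ is finite. Thus

$$P\equiv_uQ\ \Longrightarrow\ P\equiv_mQ\ \Longrightarrow\ P\equiv_u^{\rm fin}Q.\tag{1}$$

### 2.3 Dependency Graphs

A predicate is *extensional* in $P$ if it belongs to $L^+$ and occurs in no head of $P$. The *dependency graph* of $P$ has as nodes the other predicates and $\bot$, which we regard as the head of every constraint. Each predicate is labelled by its membership in $L^+$ and in $L^-$.

There is a *positive* (*negative*) edge from node $p$ to node $q$ if some rule has $p$ in its positive (negative) body and $q$ in its head. There are *disjunctive* edges in both directions between the predicates of any two atoms of a head. The graph restricts neither the arities nor the use of extensional predicates. In proofs, we treat extensional predicates as additional nodes without incoming edges.

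**Standing assumption.** Disjunctive edges join only predicates in $L^+$.

A *component* is a strongly connected component of the positive edges among the predicates outside $L^-$. It is *recursive* if it contains a positive cycle, possibly a loop. The next lemma is a form of the familiar modularity of unfounded sets (Leone et al. 1997).

**Lemma 2.** *Let $U\neq\emptyset$ be $P$-unfounded in $Y$, with $U_-=\emptyset$. Then $U$ contains a nonempty $P$-unfounded set that is a singleton or has all its predicates in one recursive component.*

*Proof.* Among the components represented in $U$, choose one, $C$, that receives no positive edge from another of them. Let $V=U|_C$ if $C$ is recursive, and let $V$ be a singleton subset of $U|_C$ otherwise.

Suppose that $Y\setminus V$ violates a rule of $P^Y$. Since $Y$ satisfies the rule, its head meets $V$. If a body atom belonged to $U$, its predicate would be in $C$. Then $C$ would be recursive and the atom would be in $V$, which is impossible. So the body lies in $Y\setminus U$, and $Y\setminus U$ violates the rule as well, a contradiction. ∎

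## 3 Uniform Equivalence by Critical HT-Models

In this section, $L^+$ contains all predicates and $L^-=\emptyset$. We first show that neither implication in (1) can be reversed.

**Example 1.** In the following rules, the atom $\mathit{dom}(v)$ is understood to be in the body for every variable $v$. Let $P_0$ consist of

$$\leftarrow\neg p(x),\qquad \leftarrow x<x,\qquad \leftarrow x<y,\ y<z,\ \neg(x<z),$$

where $<$ is an ordinary predicate. Put

$$\begin{aligned}
P_1&=P_0\cup\{p(x)\leftarrow x<y\},\\
P_2&=P_0\cup\{p(x)\leftarrow x<y,\ p(y)\},\\
P_3&=P_0\cup\{p(x)\leftarrow x<y,\ p(z)\}.
\end{aligned}$$

These safe programs have the same models. In a model, $<$ is a strict partial order on the extension $\Delta$ of $\mathit{dom}$, and $p$ holds throughout $\Delta$. Every true atom other than the $p(a)$ with $a\in\Delta$ forms an unfounded singleton for all three programs. For $S\subseteq\Delta$, the set $\{p(a)\mid a\in S\}$ is unfounded

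- for $P_1$ iff $S$ consists of maximal elements;
- for $P_2$ iff $S$ is upward closed;
- for $P_3$ iff $S$ consists of maximal elements or $S=\Delta$.

The minimal nonempty upward closed sets are the singletons of maximal elements, so $P_1\equiv_mP_2$. The order $(\mathbb N,<)$ shows $P_1\not\equiv_uP_2$. Thus grounding does produce the infinite chains known from propositional programs (Eiter et al. 2007b).

Every nonempty finite order has a maximal element, so $P_1\equiv_u^{\rm fin}P_3$. Again $(\mathbb N,<)$ shows $P_1\not\equiv_mP_3$. ∎

Theorem 10 of Fink (2011) asserts that $\equiv_u^{\rm fin}$ and $\equiv_m$ coincide, and is refuted by $P_1$ and $P_3$. Its only-if direction appeals to Theorem 9 of that article, which requires infinite additions. If infinite additions are admitted, then $P_1$ and $P_2$ refute the if direction instead.

### 3.1 Tame Programs

In Example 1, a constraint forces recursive atoms to be true without deriving them. The following condition excludes this effect and its indirect forms.

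**Definition 2.** For a set $C$ of predicates, let $A(C)$ be the set of nodes reached from $C$ by one negative edge followed by zero or more positive edges. The set $C$ is *sealed* if

1. $A(C)$ is disjoint from $C\cup\{\bot\}$, and
2. no edge of any kind leads from $A(C)$ to $C$.

A graph, or a program with that graph, is *tame* if all its recursive components are sealed.

**Example 2.** Programs without positive cycles are tame, whatever their use of negation, disjunction and constraints. Positive programs are tame because $A(C)=\emptyset$.

A program is *stratified* if its predicates have levels that do not decrease along any edge and increase along negative edges. Then all predicates in $A(C)$ lie strictly above the component $C$. Hence stratified programs without constraints are tame.

The usual encoding of Hamiltonian cycles is not tame, because it applies the constraint $\leftarrow\mathit{node}(x),\neg\mathit{reached}(x)$ to a recursive predicate. ∎

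Within a sealed set, unfoundedness can be read off the classical models.

**Lemma 3.** *Let $C$ be sealed for $P$, and let $F$ be the set of all ground atoms with predicates in $A(C)$. If $Y\models P$, then $Y\cup F\models P$. Moreover, the following are equivalent for $U\subseteq Y|_C$:*

*(a) $U$ is $P$-unfounded in $Y$;*

*(b) $U$ is $P$-unfounded in $Y\cup F$;*

*(c) $(Y\cup F)\setminus U\models P$.*

*Proof.* Note that $F\cap U=\emptyset$. A rule whose head meets $F$ is satisfied by every superset of $F$. Any other rule has no positive body atom in $F$ and no negated atom with predicate in $C$, by the definition of $A(C)$ and because $\bot\notin A(C)$. For the first claim, and for (a)⇒(b)⇒(c), it suffices to consider these other rules.

If the body of such a rule holds in $Y\cup F$, it holds in $Y$. Hence $Y\cup F\models P$.

If such a rule survives in $P^{Y\cup F}$ and its positive body lies in $(Y\cup F)\setminus U$, then it survives in $P^Y$ and its positive body lies in $Y\setminus U$. This gives (a)⇒(b).

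If the body of such a rule holds in $(Y\cup F)\setminus U$, then the rule survives in $P^{Y\cup F}$, since it negates no atom of $U$. This gives (b)⇒(c).

For (c)⇒(a), suppose that $Y\setminus U$ violates the reduct of a rule $r$. Since $Y\models r$, the head of $r$ meets $U$. No edge leads from $A(C)$ to $C$, so neither the head nor the negative body of $r$ meets $F$. Thus $(Y\cup F)\setminus U$ violates $r$. ∎

### 3.2 Characterizing Uniform Equivalence

Classical equivalence does not suffice for tame programs, as $a\leftarrow\neg b$ and $b\leftarrow\neg a$ show. Two programs may have different components, and the sets $F$ of Lemma 3 may differ as well. The next lemma reconciles them.

**Lemma 4.** *Let $P$ and $Q$ be uniformly equivalent over a finite domain, and let $Y$ be a model over that domain. Let $C$ be sealed for $P$ and $C'$ be sealed for $Q$. Then a set $U\subseteq Y|_{C\cap C'}$ is $P$-unfounded in $Y$ iff it is $Q$-unfounded in $Y$.*

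*Proof.* The programs have the same models. Let $F$ and $F'$ be the sets of Lemma 3 for $(P,C)$ and $(Q,C')$. Both are disjoint from $U$.

Suppose that $U$ is $P$-unfounded in $Y$. By Lemma 3 for $P$, the set $(Y\cup F)\setminus U$ is a model. By Lemma 3 for $Q$, so are $M=(Y\cup F\cup F')\setminus U$ and $Y\cup F'$. Since the domain is finite, we can choose a model $W$ that is minimal subject to

$$(Y\cup F')\setminus U\subseteq W\subseteq Y\cup F'.$$

Assume that $W\cap U\ne\emptyset$. Since $(W\cup F)\setminus(W\cap U)=M$, Lemma 3 shows that $W\cap U$ is $P$-unfounded in $W$. By uniform equivalence, it contains a nonempty set $V$ that is $Q$-unfounded in $W$. As $F'\subseteq W$, Lemma 3 for $Q$ shows that $W\setminus V$ is a model. This contradicts the choice of $W$.

Hence $W=(Y\cup F')\setminus U$, and $U$ is $Q$-unfounded in $Y$ by Lemma 3. The converse is symmetric. ∎

**Definition 3.** A set of atoms is *critical* for $P$ and $Q$ if it has at most one element, or if its predicates lie in $C\cap C'$ for a recursive component $C$ of $P$ and a recursive component $C'$ of $Q$. A pair $(X,Y)$ is *critical* if $Y\setminus X$ is.

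Unlike maximality, this property is preserved under restriction to a subdomain. From now on, $n$ denotes the size of the input.

**Theorem 1.** *For tame programs $P$ and $Q$, the following are equivalent:*

*(a) $P\equiv_uQ$;*

*(b) $P\equiv_mQ$;*

*(c) $P\equiv_u^{\rm fin}Q$;*

*(d) $P$ and $Q$ have the same critical HT-models over all domains of size at most $n$;*

*(e) $P$ and $Q$ have the same critical HT-models over all domains.*

*Proof.* By (1), we have (a)⇒(b)⇒(c). For (c)⇒(d), Lemma 1 covers the pairs with $|Y\setminus X|\le1$, and Lemma 4 covers the other critical pairs.

For (d)⇒(e), let $(X,Y)$ be a critical HT-model of one program that fails a ground rule $r$ of the other. Let $E$ consist of the constants of $P$, $Q$ and $r$, or of one arbitrary constant if there are none. Then $|E|\le n$. The restriction of $(X,Y)$ to $E$ is critical, is an HT-model of the first program by (P2), and still fails $r$.

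For (e)⇒(a), the models agree because total pairs are critical. By symmetry, it suffices to find a nonempty $P$-unfounded subset of a given nonempty set $U$ that is $Q$-unfounded in $Y$. By Lemma 2, we may assume that $U$ is a singleton or that $U\subseteq Y|_C$ for a recursive component $C$ of $Q$. A singleton is $P$-unfounded by (e).

In the second case, take $F$ as in Lemma 3 for $Q$ and $C$. Both $Y\cup F$ and $(Y\cup F)\setminus U$ are models of $Q$, and hence of $P$. By (P1), $U$ is $P$-unfounded in $Y\cup F$. Lemma 2 for $P$ now yields a nonempty critical set $V\subseteq U$ that is $P$-unfounded in $Y\cup F$. By (e), $V$ is $Q$-unfounded in $Y\cup F$. By Lemma 3, it is $Q$-unfounded in $Y$. By (e) again, it is $P$-unfounded in $Y$. ∎

**Corollary 1.** *Uniform equivalence of tame programs is coNEXPTIME-complete. The same holds for safe stratified programs without constraints, where no common stratification is required.*

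*Proof.* A violation of Theorem 1(d) can be guessed and checked in exponential time.

For hardness, let $\varphi=\forall\bar x\,(K_1\wedge\dots\wedge K_m)$, where the $K_i$ are function-free clauses without equality over the constants $c_1,\dots,c_l$, $l\ge1$. Satisfiability of such sentences is NEXPTIME-complete (Lewis 1980). Let $P_\varphi$ consist of the rules $g\leftarrow\mathit{dom}(\bar x),\overline{K_i}$. Here $\overline{K_i}$ lists the complements of the literals of $K_i$, and $\mathit{dom}(\bar x)$ lists $\mathit{dom}(x)$ for each variable $x$. Let $Q_\varphi$ contain in addition $g\leftarrow\mathit{dom}(c_1),\dots,\mathit{dom}(c_l)$.

A Herbrand model of $\varphi$, added as facts together with all $\mathit{dom}(c_i)$, separates the programs. If $\varphi$ is unsatisfiable, then $P_\varphi$ derives $g$ from every set of facts that contains all $\mathit{dom}(c_i)$, so the programs are uniformly equivalent. ∎

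## 4 Generalization to Relativized Hyperequivalence

We now admit arbitrary $L^+$ and $L^-$, subject to the standing assumption.

The *contraction* $G^*$ of a graph $G$ retains $\bot$, the nodes in $L^+$, and the disjunctive edges. It has a positive (negative) edge from $p$ to $q$ if $G$ has a walk from $p$ to $q$ whose first edge is positive (negative), whose other edges are positive, and whose inner nodes are local.

**Definition 4.** A graph $G$, or a program with that graph, is *tame* if

- **(T1)** no negative edge leaves a local node, and no positive cycle consists of local nodes;
- **(T2)** no positive path leads from a recursive component to a node in $L^-$;
- **(T3)** for every recursive component $C$, the set $C\cap L^+$ is sealed in $G^*$.

These conditions can be checked in polynomial time. For uniform equivalence, they reduce to Definition 2. For strong equivalence, where both alphabets contain all predicates, every graph is tame.

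### 4.1 Unfolding Local Predicates

Let $P$ be tame, with graph $G$. Local atoms occur only in positive bodies and as heads of normal rules. In particular, $P^Y$ depends only on $Y_+$.

We eliminate local atoms by unfolding (cf. Brass and Dix 1997). Repeatedly replace a rule that has a local body atom by all its resolvents, on that atom, with rules of $P$. Finally, delete the rules with local heads. By (T1), this yields a finite program $P^*$ over $L^+$, each of whose rules has size $2^{n^{O(1)}}$. Its ground instances are the rules obtained by unfolding the grounding of $P$. Its edges belong to $G^*$, so the sets in (T3) are sealed for $P^*$.

For sets $Z\subseteq W$ of $L^+$-atoms, let $P[Z,W]$ be the closure of $Z$ under the rules of $P^W$ with local heads. By (T1), each atom in it has a derivation of size $2^{n^{O(1)}}$. The following properties are immediate from the construction.

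- **(F1)** $Z\models(P^*)^W$ iff $P[Z,W]\models P^W$.
- **(F2)** If $X\models P^W$ and $X_+=Z$, then $P[Z,W]\subseteq X$ and $P[Z,W]\models P^W$.

Consequently, the $L^+$-total models of $P$ are the sets $P[W,W]$ with $W\models P^*$.

The *trace* of $(Z,W)$ is $t_P(Z,W)=P[Z,W]_-$. It is monotone in $Z$. We call it *full* if it equals $t_P(W,W)$.

**Lemma 5.** *Tame programs $P$ and $Q$ are hyperequivalent over $D$ iff the following hold, also with $P$ and $Q$ interchanged.*

- **(R1)** *Every model $W$ of $Q^*$ is a model of $P^*$ and satisfies $P[W,W]=Q[W,W]$.*
- **(R2)** *For every HT-model $(Z,W)$ of $Q^*$, there is an HT-model $(Z',W)$ of $P^*$ with $Z\subseteq Z'$ and $t_P(Z',W)\subseteq t_Q(Z,W)$.*
- **(R3)** *For every non-total HT-model $(Z,W)$ of $Q^*$ with full trace, there is a non-total HT-model $(Z',W)$ of $P^*$ with $Z\subseteq Z'$.*

*In this case, $P^*$ and $Q^*$ are uniformly equivalent over $D$.*

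*Proof.* (R1) says that the $L^+$-total models agree. In the second condition of Lemma 1, (F2) allows us to replace $X$ by $Q[X_+,Y_+]$ and $X'$ by $P[X'_+,Y_+]$. By (F1), that condition becomes the variant of (R2) in which both pairs are non-total.

Given (R1), this variant implies (R2), (R3), and the last claim. Conversely, it follows from (R3) if the trace of $(Z,W)$ is full. Otherwise it follows from (R2), because a pair whose trace is not full is non-total. ∎

### 4.2 Characterizing Hyperequivalence

**Definition 5.** An HT-model $(Z,W)$ of $Q^*$ is *trace-maximal* if no HT-model $(Z',W)$ of $Q^*$ with $Z\subsetneq Z'$ has the same trace.

Rules and derivations are finite. By Zorn's lemma, every HT-model therefore extends to a trace-maximal one with the same trace.

Consider the following conditions over a domain $D$. Criticality refers to the components of $P$ and $Q$.

- **(C1)** $P^*$ and $Q^*$ have the same critical HT-models.
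- **(C2)** $P[W,W]=Q[W,W]$ for every common model $W$ of $P^*$ and $Q^*$.
- **(C3)** Every trace-maximal HT-model $(Z,W)$ of $Q^*$ satisfies $Z\models(P^*)^W$ and $t_P(Z,W)\subseteq t_Q(Z,W)$. The same holds with $P$ and $Q$ interchanged.

**Proposition 1.** *Let $P$ and $Q$ be tame. Conditions (C1)–(C3) imply hyperequivalence over $D$. If $D$ is finite, they are also necessary.*

*Proof.* Given (R1), conditions (R2) and (C3) are equivalent. Indeed, (C3) yields (R2) by passing to a trace-maximal extension. Conversely, apply (R2) twice to a trace-maximal HT-model $(Z,W)$ of $Q^*$. We obtain HT-models $(Z',W)$ of $P^*$ and $(Z'',W)$ of $Q^*$ with $Z\subseteq Z'\subseteq Z''$ and

$$t_Q(Z'',W)\subseteq t_P(Z',W)\subseteq t_Q(Z,W).$$

Monotonicity and trace-maximality give $Z=Z'=Z''$, and hence (C3).

Necessity over finite domains now follows from Lemma 5. For (C1), apply Lemmas 1 and 4 to the uniformly equivalent programs $P^*$ and $Q^*$.

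For sufficiency, (C1) and (C2) give (R1), and then (C3) gives (R2). To prove (R3), we use the following observation, which holds for either program.

(†) If $(Z,W)$ is a non-total HT-model of $Q^*$ with full trace, then $W\setminus Z$ contains a nonempty $Q^*$-unfounded set that is a singleton or lies in a recursive component of $Q$.

To see this, put $Y=Q[W,W]$. The set $Y\setminus Q[Z,W]$ is nonempty and $Q$-unfounded, and has no $L^-$-atoms. Let $V$ be its subset given by Lemma 2. Then $V_+\ne\emptyset$ because $Y$ is $L^+$-total, and $V_+$ is $Q^*$-unfounded in $W$ by (F1) and (F2).

Now let $(Z,W)$ be as in (R3), and take $U\subseteq W\setminus Z$ from (†). We need a nonempty subset of $U$ that is $P^*$-unfounded in $W$. If $U$ is a singleton, (C1) applies. Otherwise $U$ lies in a recursive component $C$ of $Q$. Take $F$ as in Lemma 3 for $Q^*$ and $C\cap L^+$, and put $W'=W\cup F$ and $Z'=W'\setminus U$. By Lemma 3 and (P1), $(Z',W')$ is an HT-model of both $Q^*$ and $P^*$.

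By (T2), no derivation of an $L^-$-atom in $Q^{W'}$ uses an atom of $U$. Hence $t_Q(Z',W')$ is full. Applying (R2) to $(Z',W')$ as an HT-model of $P^*$ shows that $t_P(Z',W')$ is full too. So (†) for $P$ yields a nonempty critical set $V\subseteq U$ that is $P^*$-unfounded in $W'$. By (C1), Lemma 3, and (C1) again, $V$ is $Q^*$-unfounded in $W'$, then $Q^*$-unfounded in $W$, and finally $P^*$-unfounded in $W$. ∎

Trace-maximality is not preserved under restriction to subdomains. We show that each missing atom is nevertheless kept out by a small set of constants.

Call a predicate *feeding* in $Q$ if it is outside $L^-$ but has a positive path to $L^-$. Call it *idle* if it is neither feeding nor in $L^-$. By (T2), there is no positive cycle of feeding predicates.

Fix an HT-model $(Z,W)$ of $Q^*$ over $D$, with trace $t$. A set $S\subseteq D$ *excludes* an atom $a$ if the following holds for every domain $E$ with $S\subseteq E\subseteq D$. Whenever $(Z',W{\restriction}E)$ is an HT-model of $Q^*$ over $E$ such that $Z{\restriction}E\subseteq Z'$ and its trace is contained in $t$, we have $a\notin Q[Z',W{\restriction}E]$. Here the closure and the trace are computed over $E$.

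**Lemma 6.** *For tame $Q$, the HT-model $(Z,W)$ is trace-maximal iff*

- **(S1)** *$Z$ contains all idle atoms of $W$, and*
- **(S2)** *for no $a\in W\setminus Z$ is $(Z\cup\{a\},W)$ an HT-model of $Q^*$ with trace $t$.*

*In that case, every $(L^+\cup L^-)$-atom outside $Q[Z,W]$ is excluded by a set of size $2^{n^{O(1)}}$.*

*Proof.* Trace-maximality clearly implies (S2). For (S1), let $X$ be the union of $Q[Z,W]$ and the idle atoms of $Q[W,W]$. Consider a rule of $Q^W$ whose body lies in $X$. If the body contains an idle atom, then all head atoms are idle, and one of them belongs to $Q[W,W]$. Otherwise the body lies in $Q[Z,W]$. In both cases $X$ satisfies the rule. By (F1) and (F2), $(X_+,W)$ is an HT-model of $Q^*$ with trace $t$. Hence $X_+=Z$, which gives (S1).

We next derive the last claim from (S1) and (S2). With $E=D$, it implies trace-maximality, so this completes the proof.

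Let $a\notin Q[Z,W]$ be an $(L^+\cup L^-)$-atom. If $a$ is an $L^-$-atom, or an $L^+$-atom outside $W$, then $\emptyset$ excludes it. Otherwise $a\in W\setminus Z$, and $a$ is feeding by (S1). We use induction on the *height* of $a$, the greatest length of a positive path of feeding predicates that starts at its predicate. Heights are less than $n$. Put $X_a=Q[Z\cup\{a\},W]$.

If $X_a$ contains an $L^-$-atom outside $t$, then the constants in a derivation of that atom exclude $a$.

Otherwise, by (S2) and (F1), $X_a$ violates a rule $s$ of $Q^W$. The head of $s$ consists of $L^+$-atoms outside $Z$. Since $Q[Z,W]$ satisfies $s$, some body atom of $s$ lies in $X_a\setminus Q[Z,W]$. This difference contains no $L^-$-atom, and each of its atoms other than $a$ is derived using an earlier one. Hence every head predicate of $s$ is reached from the predicate of $a$ by a nonempty positive path with no inner node in $L^-$. Each head atom of $s$ is therefore excluded by $\emptyset$, or is feeding and of smaller height than $a$.

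Let $S$ consist of the constants in $s$, the constants in derivations of its body atoms, and sets excluding its head atoms. If a set $Z'$ as in the definition contained $a$, then $Q[Z',W{\restriction}E]$ would contain the body of $s$ and none of its head atoms, contrary to (F1). So $S$ excludes $a$.

The recursion has depth and branching at most $n$, and each step contributes $2^{n^{O(1)}}$ constants. This gives the bound. ∎

**Theorem 2.** *Let $P$ and $Q$ be tame programs whose disjunctive heads use only predicates in $L^+$. Then $P\equiv Q$ iff $P\equiv^{\rm fin}Q$, and this can be decided in coNEXPTIME.*

*Proof.* We show that a violation of (C1)–(C3) over $D$ yields one over a domain $E$ of size $2^{n^{O(1)}}$. By Proposition 1, this proves the first claim.

For (C1), restrict to the constants of the programs and of the failed ground rule, as in Theorem 1.

For (C2), restrict to the constants of the programs and of a derivation of an atom that belongs to just one closure. Restriction does not enlarge the other closure.

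For (C3), let the trace-maximal HT-model $(Z,W)$ of $Q^*$ be a counterexample. Then unfolding some rule of $P^W$ gives a rule $r$ whose body lies in $Z$ and whose head consists of $(L^+\cup L^-)$-atoms outside $Q[Z,W]$. Either $r$ belongs to $(P^*)^W$, or it derives a local atom of $t_P(Z,W)\setminus t_Q(Z,W)$. Let $E$ contain the constants of the programs, those used in this unfolding, and sets excluding the head atoms of $r$.

By (P2), $(Z{\restriction}E,W{\restriction}E)$ is an HT-model of $Q^*$ over $E$, and its trace is contained in $t_Q(Z,W)$. Extend it over $E$ to a trace-maximal $(Z',W{\restriction}E)$ with the same trace. Then $Z'$ contains the body of $r$, while $Q[Z',W{\restriction}E]$ contains no head atom of $r$. So (C3) fails over $E$.

To recognize inequivalence, guess $E$, $Z$ and $W$. By (F1) and Lemma 6, a violation can be checked in time polynomial in the size of the groundings of $P$ and $Q$ and the number of ground atoms, without constructing $P^*$ or $Q^*$. These quantities are $2^{n^{O(1)}}$. ∎

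## 5 Programs That Are Not Tame

We use the following published results. A tile set is a finite set $T$ with horizontal and vertical matching relations.

- Whether $T$ tiles $\mathbb N^2$ is undecidable (Berger 1966).
- Whether $T$ tiles some torus $(\mathbb Z/h)^2$ is $\Sigma^0_1$-complete (Gurevich and Koryakov 1972; see Börger et al. 1997).
- Whether $T$ tiles $\mathbb N^2$ with a given tile occurring infinitely often in the first column is $\Sigma^1_1$-complete (Harel 1986).
- Containment of Boolean Datalog queries is undecidable (Shmueli 1993). Since derivations are finite, containment over finite databases and over arbitrary databases coincide.

Fix a graph $G$. Our reductions use fresh predicates freely. Each non-extensional predicate $p$ is assigned to a node $\pi(p)$ of $G$ and inherits its labels, so that edges are mapped to edges of the same kind. It will not matter which extensional predicates belong to $L^-$.

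Such programs can be given exactly the graph $G$. First replace each atom $p(\bar t)$ by $\pi(p)(k_p,\bar t,k_p,\dots,k_p)$, where $k_p$ is a fresh constant and the padding equalizes arities. On groundings, this is an injective renaming of atoms that preserves labels. Atoms that occur in no rule affect neither the criterion of Lemma 1 nor $\equiv_m$. Then produce all nodes and edges of $G$ by adding to both programs ground rules whose bodies contain a fresh extensional atom and its negation. These rules hold in every pair $(X,Y)$.

Both steps preserve safety. The new constants do no harm, since every inequivalence below persists when constants are added to the domain.

### 5.1 Unsealed Components

Suppose that a recursive component $C$ violates (T3). Then $G$ has a walk $u\to d_1\to\dots\to d_k$ with $u\in C$ and $k\ge1$, whose first edge is negative and whose other edges are positive, such that one of the following holds.

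1. $d_k=\bot$. In this case, put $v=u$.
2. $d_k$ is a node $v\in C$.
3. There is a walk $d_k\to q_1\to\dots\to q_l\to v$ with $v\in C$ and $l\ge0$. Its first edge is negative, its other edges are positive, and the $q_i$ are local.
4. A disjunctive edge joins $d_k$ to a node $v\in C$.

Choose a closed positive walk $c_0\to\dots\to c_{m-1}\to c_0$ in $C$ with $c_0=u$ and $c_j=v$. Indices of $c$ are taken modulo $m$. From now on, $c_i$, $d_i$ and $q_i$ denote distinct fresh predicates assigned to these nodes, except that $d_k$ remains $\bot$ in Case 1. The $c_i$ are unary, and the others are nullary.

We use this pattern to simulate a question about closure systems. Let $R$ be a finite set of rules with head $p(x)$, whose bodies consist of extensional literals and atoms $p(y)$ for variables $y$. Let $e$ be a rule $p(x)\leftarrow\beta$ with an extensional body. As in Example 1, every body contains $\mathit{dom}(y)$ for every variable $y$ of the rule.

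Let $I$ be a set of extensional facts, and let $\Delta$ be the extension of $\mathit{dom}$ in $I$. A set $S\subseteq\Delta$ is *$R$-closed* if $I\cup\{p(a)\mid a\in S\}\models R$. Put $R'=R\cup\{e\}$. We say that

- $e$ is *dispensable* in $I$ if every $R$-closed proper subset of $\Delta$ is contained in an $R'$-closed proper subset;
- $I$ *separates* if $\Delta\ne\emptyset$, the empty set is $R$-closed, and $\Delta$ is the only $R'$-closed set.

Let $\Pi$ contain the rules of $R$, with $p$ replaced by $c_0$ in bodies and by $c_1$ in heads, together with

$$c_{i+1}(x)\leftarrow\mathit{dom}(x),c_i(x),\qquad d_1\leftarrow\mathit{dom}(x),\neg c_0(x),\qquad d_{i+1}\leftarrow d_i.$$

The table lists the remaining rules of $\Pi$ and a rule $e'$. Put $\Pi'=\Pi\cup\{e'\}$. Both programs are safe.

| Case | Remaining rules of $\Pi$ | Rule $e'$ |
|---|---|---|
| 1 | none | $c_j(x)\leftarrow\beta$ |
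| 2 | $c_{j+1}(x)\leftarrow\mathit{dom}(x),d_k$ | $c_j(x)\leftarrow\beta$ |
| 3, $l=0$ | none | $c_j(x)\leftarrow\beta,\neg d_k$ |
| 3, $l>0$ | $q_1\leftarrow\neg d_k$ and $q_{i+1}\leftarrow q_i$ | $c_j(x)\leftarrow\beta,q_l$ |
| 4 | none | $c_j(x)\vee d_k\leftarrow\beta$ |

Call a model $Y$ of $\Pi$ *regular* if it does not contain both $d_k$ and $q_l$. If there are no $q_i$, every model is regular. Since the $q_i$ are local, every answer set of $\Pi\cup\Gamma$ or $\Pi'\cup\Gamma$ is regular, for any context $\Gamma$. For $X\subseteq Y$, let $X^c$ be the union of $X$ and the $c$-atoms of $Y$.

**Lemma 7.** *Let $Y$ be a regular model of $\Pi$ with extensional part $I$, and let $X\subseteq Y$.*

*(a) If $X\models\Pi^Y$, then $X^c\models(\Pi')^Y$. In particular, $Y\models\Pi'$.*

*(b) If $X^c=Y$ and $d_k\in Y$, then $X\models\Pi^Y$ iff $X\models(\Pi')^Y$.*

*(c) If $X^c=Y$ and $d_k\notin Y$, then $Y$ contains all $c_i(a)$ with $a\in\Delta$. Moreover, $X\models\Pi^Y$ iff $\{a\in\Delta\mid c_i(a)\in X\}$ is independent of $i$ and $R$-closed. The same holds for $\Pi'$ and $R'$.*

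*Proof.* (a) Rules of $\Pi^Y$ with a $c$-atom as head hold in $X^c$ because they hold in $Y$. The other rules of $\Pi^Y$ contain no $c$-atoms.

Consider an instance of $e'$ with $x=a$ that survives in the reduct and has its positive body in $X^c$. It is satisfied if $c_j(a)\in Y$. Otherwise $c_0(a)\notin Y$, and $\mathit{dom}(a)\in X$ forces $d_k\in X$. This is impossible in Case 1, contradicts $c_j(a)\notin Y$ in Case 2, and contradicts the choice of the instance in Case 3, by regularity if $l>0$. In Case 4, it satisfies the instance.

(b) Here $d_k\in X$. In Case 2, $X\models\Pi^Y$ forces all $c_i(a)$ with $a\in\Delta$ into $X$. In Case 3, no instance of $e'$ applies. In Case 4, the head of every instance holds.

(c) The rules for the $d_i$ force $c_0(a)\in Y$ for all $a\in\Delta$, and the cycle gives all $c_i(a)$. The only rules of the reducts that $X$ can violate are those of the cycle, those obtained from $R$, and $e'$. The last acts as $c_j(x)\leftarrow\beta$. ∎

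**Lemma 8.** *The following hold over every domain $D$.*

*(a) If $e$ is dispensable in every $I$, then $\Pi$ and $\Pi'$ are hyperequivalent.*

*(b) If some $I$ separates, then $\Pi$ and $\Pi'$ are not hyperequivalent. If, moreover, $\Delta$ is the only nonempty $R$-closed set for that $I$, then their maximal non-total HT-models differ.*

*(c) Suppose that there are no local nodes, and that for every $I$ the maximal $R$-closed proper subsets of $\Delta$ are exactly the maximal $R'$-closed proper subsets. Then $\Pi$ and $\Pi'$ have the same total and the same maximal non-total HT-models.*

*Proof.* (a) By Lemma 7(a), every answer set of $\Pi\cup\Gamma$ satisfies $e'$, and so is an answer set of $\Pi'\cup\Gamma$.

Conversely, let $Y$ be an answer set of $\Pi'\cup\Gamma$, and suppose that $X\subsetneq Y$ satisfies $(\Pi\cup\Gamma)^Y$. The $c_i$ are outside $L^-$, so adding $c$-atoms to $X$ preserves $\Gamma^Y$. Lemma 7(a) and the minimality of $Y$ give $X^c=Y$. Since $X\not\models(\Pi')^Y$, Lemma 7(b) and (c) show that $d_k\notin Y$ and that $X$ determines an $R$-closed proper subset of $\Delta$. Enlarge this subset to an $R'$-closed proper subset, and add the corresponding $c$-atoms to $X$. The result is a model of $(\Pi'\cup\Gamma)^Y$ strictly contained in $Y$, a contradiction.

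(b) Let $X$ consist of $I$ and the atoms $q_i$, if any. Let $Y=X\cup\{c_i(a)\mid i<m,\ a\in\Delta\}$, which is a regular model of $\Pi$. Every model of $(\Pi'\cup I)^Y$ contains $X$. By Lemma 7(c), $Y$ is an answer set of $\Pi'\cup I$, whereas $(X,Y)$ is a non-total HT-model of $\Pi\cup I$. Under the additional assumption, $(X,Y)$ is maximal for $\Pi$.

(c) All models are regular, so the total HT-models agree. By Lemma 7(a), a maximal non-total HT-model $(X,Y)$ of either program satisfies $X^c=X$ or $X^c=Y$. Each condition is preserved when $X$ grows within $Y$, so we may treat the two kinds separately.

The programs have the same HT-models with $X^c=X$. If $d_k\in Y$, they also have the same HT-models with $X^c=Y$. If $d_k\notin Y$, then Lemma 7(c) describes the maximal non-total ones with $X^c=Y$. Each either omits just one atom $c_i(a)$ with $a\notin\Delta$, or omits no such atom and corresponds to a maximal closed proper subset of $\Delta$. These agree by assumption. ∎

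**Proposition 2.** *Let $G$ violate (T3). For safe programs with graph $G$ that differ in one rule, $\equiv^{\rm fin}$ is $\Pi^0_1$-hard and $\equiv$ is $\Pi^1_1$-hard. In the case of uniform equivalence, $\equiv_m$ is also $\Pi^1_1$-hard on these programs and differs from $\equiv_u$.*

*Proof.* Let $T$ be a tile set and $M\subseteq T$. We use a constant $0$ and extensional predicates $s$, $\mathit{mark}$, and $\tau_t$ for $t\in T$. Let $R$ contain $p(x)\leftarrow\gamma$ for each of the following *error patterns* $\gamma$:

- $\neg\mathit{dom}(0)$;
- the conjunction of $\neg\tau_t(y,z)$ over all $t\in T$;
- $\tau_t(y,z),\tau_{t'}(y,z)$, where $t\ne t'$;
- $s(y,y'),\tau_t(y,z),\tau_{t'}(y',z)$, where $t,t'$ do not match horizontally;
- $s(z,z'),\tau_t(y,z),\tau_{t'}(y,z')$, where $t,t'$ do not match vertically;
- $\mathit{mark}(y),\tau_t(0,y)$, where $t\notin M$.

In addition, $R$ contains

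$$p(x)\leftarrow s(x,y),p(y)\qquad\text{and}\qquad p(x)\leftarrow s(x,y),\mathit{mark}(y),p(z).$$

Let $e$ be $p(x)\leftarrow s(x,y),\mathit{mark}(y)$.

If $\Delta=\emptyset$ or an error occurs in $I$, then no proper subset of $\Delta$ is $R$-closed, so $e$ is dispensable. Otherwise the $R$-closed sets are $\emptyset$ and the $R'$-closed sets. The least $R'$-closed set consists of the elements from which a nonempty $s$-path in $\Delta$ leads to a marked element. If this set is not $\Delta$, then $e$ is dispensable. If it is $\Delta$, then $I$ separates, and $\Delta$ is the only nonempty $R$-closed set.

A separating $I$ has an infinite $s$-walk $0=a_0,a_1,\dots$ that visits marked elements infinitely often. The tiles at the pairs $(a_i,a_{i'})$ then tile $\mathbb N^2$, with tiles from $M$ occurring infinitely often in the first column. Conversely, such a tiling gives a separating $I$ on $\mathbb N$. For singleton $M$, Lemma 8 and (1) yield the $\Pi^1_1$-hardness claims.

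Now let $M=T$. A finite separating $I$ has an $s$-cycle and thus gives a tiling of a torus. Conversely, a tiling of a torus gives a finite separating $I$ with all elements marked. This yields $\Pi^0_1$-hardness.

For the last claim, take instead $e=(p(x)\leftarrow x<y)$, and let $R$ consist of

$$p(x)\leftarrow y<y,\qquad p(x)\leftarrow y<z,\ z<w,\ \neg(y<w),\qquad p(x)\leftarrow x<y,\ p(y).$$

If $<$ is not a strict partial order on $\Delta$, only $\Delta$ is closed. Otherwise, for both $R$ and $R'$, the maximal closed proper subsets are the sets $\Delta\setminus\{a\}$ with $a$ maximal. So $\Pi\equiv_m\Pi'$ by Lemma 8(c). Since $(\mathbb N,<)$ separates, $\Pi\not\equiv_u\Pi'$. ∎

### 5.2 Patterns Specific to Relativization

**Proposition 3.** *If $G$ violates (T1) or (T2), then $\equiv$ and $\equiv^{\rm fin}$ are undecidable for programs with graph $G$ that differ in one rule. Safe programs suffice if $G$ has a positive cycle of local nodes or violates (T2).*

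*Proof.* **A negative edge leaves a local node.** Assign a binary predicate $q$ to its source and a nullary predicate $r$ to its target, where $r$ is $\bot$ if the target is. Given a tile set, let $s(x,y)$ and $\tau_t(x,y)$ abbreviate the negative literals $\neg\bar s(x,y)$ and $\neg\bar\tau_t(x,y)$, for extensional predicates $\bar s$ and $\bar\tau_t$. Without any $\mathit{dom}$-atoms, let $\Pi$ consist of

$$q(x,y)\leftarrow s(x,z),\tau_t(x,y)\quad(t\in T),\qquad r\leftarrow\neg q(x,y),\qquad r\leftarrow\gamma,$$

where $\gamma$ ranges over the horizontal and vertical mismatch patterns above. Put $\Pi'=\Pi\cup\{r\}$.

Let $Y$ be an answer set of $\Pi\cup\Gamma$ or $\Pi'\cup\Gamma$, and suppose that $r$ is not a fact of $\Pi^Y$. Then $Y$ contains all $q$-atoms, and no mismatch occurs. Since $q$ is local, every element has an $s$-successor and every pair carries a tile. So $T$ tiles $\mathbb N^2$, and it tiles a torus if the domain is finite. In the absence of such a tiling, we thus have $\Pi^Y=(\Pi')^Y$ for all these $Y$, and the answer sets agree.

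Conversely, pull back a tiling along a surjection from the domain onto $\mathbb N$, or onto $\mathbb Z/h$. This gives extensional facts $I$ such that $\Pi\cup I$ has an answer set without $r$. Hence $\Pi\equiv\Pi'$ iff $T$ does not tile $\mathbb N^2$, and $\Pi\equiv^{\rm fin}\Pi'$ iff $T$ tiles no torus.

For the other two cases, let $\Lambda_1,\Lambda_2$ be safe Datalog programs with disjoint intensional predicates and nullary goals $g_1,g_2$. Write $\Lambda_2\sqsubseteq\Lambda_1$ if every database that yields $g_2$ yields $g_1$.

Predicates that depend only positively on each other can be placed on any positive cycle of $G$. Use a copy $p^i$ of each predicate $p$ for the $i$-th node, and add the rules $p^{i+1}(\bar x)\leftarrow p^i(\bar x)$ cyclically. Then use $p^0$ in bodies and $p^1$ in heads. The copies agree in all models of all reducts, so we suppress them.

**A positive cycle consists of local nodes.** Place the intensional predicates on this cycle. Put $\Pi=\Lambda_1\cup\Lambda_2$ and $\Pi'=\Pi\cup\{g_1\leftarrow g_2\}$. If $\Lambda_2\not\sqsubseteq\Lambda_1$, a finite database separates these programs.

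Otherwise they have the same least model $\mu(I)$ on every database $I$, and these least models are their $L^+$-total models. If $(X,Y)$ is a non-total HT-model of either program with $Y$ of this form, then $\mu(X_+)\subseteq X$, and $(\mu(X_+),Y)$ is an HT-model of both. Lemma 1 gives $\Pi\equiv\Pi'$.

**(T2) fails.** There is a positive cycle outside $L^-$ with a positive path from its $0$-th node into $L^-$. Place the intensional predicates and a nullary predicate $\mathit{on}$ on the cycle. Assign nullary predicates $b_1,\dots,b_k$ to the subsequent nodes of the path, so that $b_k\in L^-$. Let $o$ be a fresh extensional atom.

Let $\Pi$ consist of $\Lambda_1$, of $\Lambda_2$ with $\mathit{on}$ added to every body, of the rules $\mathit{on}\leftarrow p(\bar x)$ for all intensional predicates $p$ of $\Lambda_2$, and of

$$\mathit{on}\leftarrow o,\qquad \mathit{on}\leftarrow\neg o,\qquad b_1\leftarrow g_1,\qquad b_1\leftarrow g_2,\qquad b_{i+1}\leftarrow b_i.$$

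Put $\Pi'=\Pi\cup\{\mathit{on}\}$.

Suppose that $\Lambda_2\sqsubseteq\Lambda_1$. Every answer set of $\Pi\cup\Gamma$ contains $\mathit{on}$, and so is an answer set of $\Pi'\cup\Gamma$. Conversely, let $Y$ be an answer set of $\Pi'\cup\Gamma$, and let $X\subsetneq Y$ satisfy $(\Pi\cup\Gamma)^Y$. Then $\mathit{on}\notin X$. Hence $o\in Y\setminus X$, and $X$ has no intensional atom of $\Lambda_2$.

Obtain $X'\subseteq Y$ by adding to $X$ the atom $\mathit{on}$ and all consequences of $\Lambda_2$ on the extensional part of $X$. If $g_2\in X'$, then $g_1\in X$ and so $b_1\in X$. No $L^-$-atom was added. Thus $X'\models(\Pi'\cup\Gamma)^Y$, while $o\in Y\setminus X'$, a contradiction. So $\Pi\equiv\Pi'$.

Suppose instead that a finite database $I$ yields $g_2$ but not $g_1$. Let $\Gamma=I\cup\{o\leftarrow b_k\}$. The least model $Y$ of the negation-free rules of $\Pi'\cup\Gamma$ contains $o$, and is an answer set of $\Pi'\cup\Gamma$. The least model of $\Lambda_1\cup I$ is a smaller model of $(\Pi\cup\Gamma)^Y$. So $\Pi\not\equiv^{\rm fin}\Pi'$. ∎

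### 5.3 The Dichotomy

For a nonempty set $\mathcal G$ of graphs, we consider inputs $(P,Q,L^+,L^-)$ for which the graphs of both programs are promised to lie in $\mathcal G$.

**Theorem 3.** *Let $\mathcal G$ be a nonempty set of dependency graphs whose disjunctive edges join only predicates in $L^+$, and let unsafe rules be admitted.*

*(a) If all graphs in $\mathcal G$ are tame, then $\equiv$ and $\equiv^{\rm fin}$ coincide and are coNEXPTIME-complete.*

*(b) Otherwise both relations are undecidable, even for programs that have the same graph and differ in one rule.*

*Proof.* Part (b) follows from Propositions 2 and 3. Theorem 2 gives (a), apart from hardness.

For hardness, replace $g$ by $\bot$ in the proof of Corollary 1. All predicates are then extensional, so the programs can be given any graph in $\mathcal G$. If $\varphi$ is satisfiable, extensional facts separate them. Otherwise no model of $P_\varphi$ contains all $\mathit{dom}(c_i)$, so they have the same HT-models. ∎

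For uniform equivalence, the degrees of unsolvability can be determined exactly.

**Theorem 4.** *Let $L^+$ contain all predicates, let $L^-=\emptyset$, and consider programs with a fixed dependency graph $G$.*

*(a) If $G$ is tame, then $\equiv_u$, $\equiv_m$ and $\equiv_u^{\rm fin}$ coincide and are coNEXPTIME-complete.*

*(b) Otherwise both implications in (1) are strict. The relations $\equiv_u$ and $\equiv_m$ are $\Pi^1_1$-complete, and $\equiv_u^{\rm fin}$ is $\Pi^0_1$-complete.*

*Both parts also hold when only safe programs are considered.*

*Proof.* Part (a) follows from Theorem 1 and the proof of Theorem 3, whose reduction uses safe programs.

For (b), Proposition 2 gives the lower bounds and separates $\equiv_u$ from $\equiv_m$. Enumerating finite domains shows that $\equiv_u^{\rm fin}$ is in $\Pi^0_1$. It therefore differs from the $\Pi^1_1$-hard relation $\equiv_m$. It remains to prove membership in $\Pi^1_1$.

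Say that $X\subseteq Y$ *generates* a model $Y$ of $P$ if $P$ has no non-total HT-model $(X',Y)$ with $X\subseteq X'$. In the terminology of Fink (2011), $(X,Y)$ is there-closed in the countermodels of $P$. By propositional compactness, this holds iff for each $a\in Y$ there is a finite subdomain $E$ such that, over $E$, every model of the reduct between $X{\restriction}E$ and $Y{\restriction}E$ contains $a$. Over a countable domain, this condition is arithmetical in $X$ and $Y$.

If the classical models differ, they differ over a finite domain by (P2). Suppose that they agree. Then $\equiv_u$ fails iff one program has a non-total HT-model $(X,Y)$ such that $X$ generates $Y$ for the other. The relation $\equiv_m$ fails iff one program has a non-total HT-model $(X,Y)$ with the following properties:

- for that program, $X\cup\{a\}$ generates $Y$ for every $a\in Y\setminus X$;
- for the other program, either $(X,Y)$ is not an HT-model, or some $(X',Y)$ with $X\subsetneq X'\subsetneq Y$ is an HT-model.

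Each such failure persists on a countable subdomain. Start with the constants of the programs and witnesses for the strict inclusions and for any violated rule. Close this set under chosen finite witnesses $E$ for generation, and apply (P2). Hence both failures are $\Sigma^1_1$ conditions. ∎

## 6 Conclusion

Sagiv's decision procedure and the undecidability theorem of Eiter et al. (2007a) lie on the two sides of one boundary. Among classes of function-free programs defined by dependency graphs, the tame programs form the largest class with decidable uniform equivalence. They also form the largest such class on which maximal HT-models characterize uniform equivalence, and the largest on which finite and infinite sets of facts give the same notion. The decidability dichotomy extends to the hyperequivalence framework of Woltran (2008) and Fink (2011), as long as disjunction is confined to the head alphabet.

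The results also bear on Fink's question about a logic for uniform equivalence. For tame programs, classical logic suffices. With one copy of each predicate for $X$ and one for $Y$, a violation of Theorem 1(e) is expressed by an $\exists^*\forall^*$-sentence with equality. For every other graph, none of the three relations in (1) is recursively enumerable. Hence no computable translation into an effectively axiomatized logic captures any of them.

Three cases remain outside the classification: negation in rule heads, disjunction over local predicates, and safe programs whose only violation of tameness is a negative edge leaving a local node. The last two do not arise for uniform equivalence. Restrictions that the graph does not express, such as bounds on arities, may yield further decidable classes.
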